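# A Second-Moment Proof of the Worst-Case Consistency of Bayesian Estimators of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider an unknown distribution $P$ on $K$ letters, estimated from $n$ samples with a symmetric Dirichlet prior. Schober proved that the estimates of $P$ and of its entropy are consistent in the worst case if $n$ grows at least like $K^{3/2+\delta}$ (constant prior parameter) or $K^{1+\delta}$ (Perks and minimax priors). We give a short, self-contained proof. Both errors are bounded by powers of one quantity, $K$ times the squared Euclidean error, with constants independent of $K$. Its mean is bounded using the variance of a binomial variable, and Markov's inequality finishes the proof. No exponential tail bound and no rate of convergence is needed.**

## I. Introduction

Throughout, $\mathcal X$ is a set of $K$ letters, and distributions $P,Q$ on $\mathcal X$ have probability mass functions $p,q$, which may have zeros. We use natural logarithms, set $0\log 0=0$, and write

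$$H(P)=-\sum_{x\in\mathcal X}p(x)\log p(x),\qquad L_1(P,Q)=\sum_{x\in\mathcal X}|p(x)-q(x)|. \tag{1}$$

Suppose that the letter $x$ occurs $N_x$ times among $n$ independent draws from $P$. The symmetric Dirichlet prior with parameter $a>0$ leads to the estimate $\hat P_B$ with

$$\hat p_B(x)=\frac{N_x+a}{n+aK}, \tag{2}$$

and to the entropy estimate $H(\hat P_B)$. The usual parameters are $a=1$ (Laplace), $a=1/2$ (Jeffreys), $a=1/K$ (Perks) and $a=\sqrt n/K$ (minimax). We also admit $a=0$, which gives the empirical distribution $\hat P_{\mathrm{ML}}$.

For small samples the entropy estimate mostly reflects the prior [1]. Schober [2, Theorems 1 and 2] found growth conditions on $n$ under which both estimates are consistent, whatever $P$ is. His proof computes the mean squared error, derives a tail bound for $L_1$ from McDiarmid's inequality, and passes to the entropy by the continuity bound [3, Theorem 17.3.3]

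$$|H(P)-H(Q)|\le L_1(P,Q)\log\frac{K}{L_1(P,Q)}\qquad\text{if } L_1(P,Q)\le\tfrac12. \tag{3}$$

Later work [4], [5] determined the order of the worst-case squared error of $H(\hat P_B)$, treating the bias by approximation theory and the variance by concentration inequalities. The shortest route to Schober's theorems that we can assemble from the literature is as follows. Start from the folklore bound $\mathbb E[L_1(\hat P_{\mathrm{ML}},P)]\le\sqrt{K/n}$ (see [6], [7]), compare $\hat P_B$ with $\hat P_{\mathrm{ML}}$, prove (3), and check that the $L_1$ error decays fast enough to beat the logarithm in (3).

On that route a rate is indispensable. Mixing a point mass with the uniform distribution at weight $1/\log K$ moves it by at most $2/\log K$ in $L_1$, yet raises its entropy by at least $1$.

In this paper we avoid passing from $L_1$ to the entropy. We show that the quantity $K\sum_x(p(x)-q(x))^2$, which controls $L_1$, also controls the entropy difference, with no factor $\log K$ and no smallness assumption. The comparison with $\hat P_{\mathrm{ML}}$, the bound (3) and the tracking of rates are thereby replaced by one short inequality.

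The second-moment computation is classical and is also the substance of [2, Lemma 2]. Combining it with the inequalities of Cauchy–Schwarz and Markov is standard, so we claim no new idea for the $L_1$ statement alone. Our contribution is the entropy inequality in Proposition 1, which we have not seen stated, and the resulting common proof of both theorems. The devices behind that inequality are known. Polyanskiy and Wu [8] combine the inequalities of Gibbs and Cauchy–Schwarz to compare differential entropies, and Berta et al. [9] bound entropy differences through an auxiliary comparison state.

Section II states the results and deduces the two theorems from two propositions. Section III proves the propositions.

## II. Main Results

For distributions $P,Q$ on $\mathcal X$ put

$$\Delta(P,Q)=K\sum_{x\in\mathcal X}(p(x)-q(x))^2. \tag{4}$$

The first proposition is deterministic.

**Proposition 1.** *For all distributions $P,Q$ on $\mathcal X$,*

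$$L_1(P,Q)\le\Delta(P,Q)^{1/2}\qquad\text{and}\qquad |H(P)-H(Q)|\le 2\,\Delta(P,Q)^{1/3}. \tag{5}$$

The second contains all that we use about the sample.

**Proposition 2.** *For all $n,K\ge1$, all $a\ge0$ and all $P$,*

$$\mathbb E[\Delta(\hat P_B,P)]\le\rho:=\frac Kn+\frac{a^2K^3}{n^2}. \tag{6}$$

Schober's two theorems follow at once. We state them with a supremum over all distributions on $\mathcal X$, so $P$ may vary with $n$ and $K$.

**Theorem 1.** *Fix $\delta,\eta>0$ and let $n,K\to\infty$ in such a way that either*

1) *$a\ge 0$ is constant and $n\ge\eta K^{3/2+\delta}$, or*
2) *$a\in\{1/K,\ \sqrt n/K\}$ and $n\ge\eta K^{1+\delta}$.*

*Then, for every $\epsilon>0$,*

$$\sup_P\ \Pr\big[L_1(\hat P_B,P)\ge\epsilon\big]\to0. \tag{7}$$

*Proof:* In both cases $K/n\to0$. The term $a^2K^3/n^2$ is at most $a^2\eta^{-2}K^{-2\delta}$ in case 1) and at most $K/n$ in case 2). Hence $\rho\to0$. By (5), (6) and Markov's inequality, the probability in (7) is at most $\Pr[\Delta(\hat P_B,P)\ge\epsilon^2]\le\rho/\epsilon^2$. ∎

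**Theorem 2.** *With the hypotheses of Theorem 1, for every $\epsilon>0$,*

$$\sup_P\ \Pr\big[|H(\hat P_B)-H(P)|\ge\epsilon\big]\to0. \tag{8}$$

*Proof:* In the same way, the probability is at most $\Pr[\Delta(\hat P_B,P)\ge\epsilon^3/8]\le8\rho/\epsilon^3$. ∎

Only $\rho\to0$ was used, so the factor $K^\delta$ may be replaced by any factor tending to infinity.

The next statement is a supplement and plays no part in the proofs above. It shows that the same tools give the exact sample sizes for the Laplace and Jeffreys priors.

**Proposition 3.** *Let $n,K\to\infty$, with $a\ge0$ allowed to depend on $n$ and $K$. Then (7) holds if $(1+a)K/n\to0$, and (8) holds if $(1+a\log K)K/n\to0$. For constant $a>0$, each condition is also necessary.*

For constant $a$, the entropy threshold can also be read off from [5, Theorems 4 and 5]. The proof of necessity below recovers the negative results [2, Proposition 2 and Corollary 1] as well.

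## III. Proofs

Sections III-A and III-B complete the proof of Theorems 1 and 2. Section III-C treats the supplement.

### A. Proof of Proposition 1

The first bound in (5) is the Cauchy–Schwarz inequality. For the second we use Gibbs' inequality, $H(P)\le-\sum_x p(x)\log r(x)$ for every positive probability mass function $r$. It follows by summing $p\log(r/p)\le r-p$ over the support of $P$.

Let $m>0$ and put $g(x)=\log(1+mq(x))$. Then

$$H(P)\le\log(m+K)-\sum_x p(x)g(x),\qquad H(Q)\ge\log m-\sum_x q(x)g(x).$$

The first inequality is Gibbs' inequality for $r(x)=(1+mq(x))/(m+K)$. The second holds because $g(x)\ge\log(mq(x))$ on the support of $Q$. Subtracting, and using $\log(1+K/m)\le K/m$, we get

$$H(P)-H(Q)\le\frac Km+\sum_x(q(x)-p(x))\,g(x). \tag{9}$$

Since $\log(1+s)=\int_0^s\frac{dt}{1+t}\le\int_0^s\frac{dt}{2\sqrt t}=\sqrt s$, we have $\sum_x g(x)^2\le\sum_x mq(x)=m$. With $\Delta=\Delta(P,Q)$, the Cauchy–Schwarz inequality turns (9) into

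$$H(P)-H(Q)\le\frac Km+\sqrt{\frac{m\Delta}{K}}.$$

If $\Delta=0$, then $P=Q$ and there is nothing to prove. Otherwise the choice $m=K\Delta^{-1/3}$ makes the right side equal to $2\Delta^{1/3}$. Exchanging $P$ and $Q$ gives the absolute value. ∎

### B. Proof of Proposition 2

The count $N_x$ is binomial with parameters $n$ and $p(x)$. Therefore

$$(n+aK)\big(\hat p_B(x)-p(x)\big)=N_x-np(x)+a\big(1-Kp(x)\big)$$

has mean $a(1-Kp(x))$ and variance at most $np(x)$. The variances sum to at most $n$, and the squared means sum to $a^2\big(K^2\sum_xp(x)^2-K\big)\le a^2K^2$. Thus

$$\mathbb E[\Delta(\hat P_B,P)]\le\frac{K(n+a^2K^2)}{(n+aK)^2}\le\rho. \qquad ∎$$

### C. Proof of Proposition 3

Let $U$ be the uniform distribution on $\mathcal X$. By (2),

$$\hat P_B=(1-\lambda)\hat P_{\mathrm{ML}}+\lambda U,\qquad\lambda=\frac{aK}{n+aK}\le\frac{aK}{n}. \tag{10}$$

*1) Sufficiency:* Both conditions imply $K/n\to0$. Propositions 1 and 2 with $a=0$, together with Markov's inequality, then give (7) and (8) for $\hat P_{\mathrm{ML}}$.

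By (10), $L_1(\hat P_B,\hat P_{\mathrm{ML}})\le2\lambda$, which tends to zero under the first condition. Next apply (9) to $\hat P_B$ and $\hat P_{\mathrm{ML}}$ in both orders, with $m=K^2$. As $0\le g\le\log(1+m)$, every sample satisfies

$$|H(\hat P_B)-H(\hat P_{\mathrm{ML}})|\le\frac1K+2\lambda\log(1+K^2),$$

which tends to zero under the second condition. The triangle inequality gives both claims.

*2) Necessity:* Let $a>0$ be constant, let $K\ge2$, and let $P$ be a point mass. Then $\hat P_{\mathrm{ML}}=P$ with probability one, so (10) and the concavity of $H$ give

$$L_1(\hat P_B,P)=2\lambda\Big(1-\frac1K\Big)\ge\lambda,\qquad H(\hat P_B)-H(P)\ge\lambda\log K. \tag{11}$$

Hence (7) forces $\lambda\to0$, and (8) forces $\lambda\log K\to0$. Since $aK/n=\lambda/(1-\lambda)$, these imply $K/n\to0$ and $(K\log K)/n\to0$, respectively. ∎

In particular, if $K=cn$ with constants $a,c>0$, then $\lambda=ac/(1+ac)$, and (11) keeps both expected errors bounded away from zero.
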